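# Transfer by Chance: A Two-Thirds Law for Convex Combinations of Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian transfer-learning method TRACE regards a target coefficient as transferable when it equals a convex combination of source coefficients. The weights are shared across variables and fitted to the target. This study asks how many of $s$ coefficients can be matched in this way by chance. We consider $K$ sources with independent Gaussian deviations and a shared random bias whose law has a continuous, possibly vanishing, density near zero. We find the order of the largest exactly matched set for every $K\ge2$. When $K/s^{2/3}\to\infty$ and $\log K=o(s)$, its size is asymptotically $\{24\varphi^2s^2\log(K/s^{2/3})\}^{1/3}$, with $\varphi$ explicit. For biases of unit magnitude, every near-optimal combination gives one source a weight tending to $(\sqrt5-1)/2$, although the sources are exchangeable. Under design and signal conditions that include $s^2\log p=o(n)$, the same size is a sharp threshold for the global collapsed variational optimum of TRACE, provided the true combination uses a bounded number of sources. A larger transferable set is recovered up to a vanishing fraction of errors. For a smaller one, almost all reported transfers are chance matches.

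## 1 Introduction

Related studies can be useful in combination even when none of them is close to the target on its own. Recent Bayesian transfer methods therefore center their priors at a weighted average of source estimates (Lai et al. 2024; Chen et al. 2026). The TRACE method of Chen et al. (2026) also reports the variables on which this average agrees with the target. It is natural to read a large reported set as evidence of shared structure, and a large weight as evidence that a source is relevant. However, the weights are chosen to produce agreement. Both readings thus depend on how much agreement can be produced when none is built in.

Two simple benchmarks give very different answers. Suppose that there are $s$ active variables and $K=s$ random sources. Weights of arbitrary sign can match $s-1$ coefficients exactly. Convex weights can match a prespecified set of only $O(\log s)$ coefficients. TRACE uses convex weights but chooses the set, so neither benchmark applies.

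In this study, we solve the problem for Gaussian source deviations with a shared bias that has a continuous density near zero. In the example above, the answer is of order $(s^2\log s)^{1/3}$. When $K\log s=o(s^{2/3})$, each additional source supplies exactly one additional match. When $K/s^{2/3}\to\infty$ and $\log K=o(s)$, the number of matches grows only as the cube root of a logarithm of $K$. In this regime we obtain the leading constant and the shape of all near-optimal weights. At most one source keeps a nonvanishing weight, and its value solves a scalar maximization problem.

We then show, under design and signal conditions like those of Chen et al. (2026), that this geometric quantity governs TRACE in the same regime. If the true combination uses a bounded number of sources, the global variational optimum approximately recovers a transferable set above the chance level and loses it below. The transferable fraction needed for recovery tends to zero.

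Section 2 discusses earlier work. Section 3 describes the model and a matching construction, and Section 4 states the results. Section 5 discusses their limitations. All proofs are in the Supplementary Material that follows.

## 2 Related Methods and Problems

### 2.1 Source weighting and transfer decisions

CONCERT (Zhang et al. 2024) compares each source with the target variable by variable, without forming a common combination. TRADER (Lai et al. 2024) forms such a combination and shrinks toward it continuously. TRACE couples a fitted combination with binary transfer decisions, and this coupling gives rise to our question.

The theory of Chen et al. (2026) keeps $K$ fixed. Their fixed-dimensional result requires a majority of the active variables to be transferable. Their high-dimensional result assumes, through their Condition (B4), that no other weight vector matches a set as large as the true one. We let $K$ grow and determine when such a competitor exists. Our results therefore concern a regime that theirs leave out.

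### 2.2 Random convex hulls and spurious fits

For a fixed set of coordinates, exact matching means that a point lies in a random polytope. Wendel (1962) computed the probability of this event for the origin, and Kabluchko and Zaporozhets (2020) did so for any point and Gaussian vertices. Hayakawa et al. (2023) give general bounds through Tukey depth. The inradius of Gaussian polytopes was studied by Gluskin (1989); see Bakhshi et al. (2024) for a sharp version in polar form. These results do not optimize over coordinate sets. That optimization is an instance of consensus maximization, which is hard in the worst case (Chin et al. 2018).

The closest work in method is on projection pursuit. Bickel et al. (2018) and Montanari and Zhou (2022) study the empirical distributions obtainable by projecting Gaussian data. Montanari and Zhou bound the Wasserstein radius and information dimension of the possible limits when the two dimensions are proportional. Such weak limits do not detect $o(s)$ exceptional coordinates, and the directions there range over a sphere. We borrow from their work the use of Gordon's (1985) comparison inequality and the idea of separating a discretized part from a perturbation. Our additional step is to split the simplex weights at an adaptively chosen rank, so that only the small weights contribute to the comparison term. This produces the sharp constant and the dominant weight.

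## 3 Methodology

### 3.1 Model and priors

Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ be the target data. The columns of $B\in\mathbb R^{p\times K}$ are fitted source coefficients, and $n_s$ is the average source sample size. Write $\Delta_K$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, and $X_u$ for the columns indexed by $u$.

TRACE has independent inclusion indicators $z_j\sim\mathrm{Bernoulli}(\rho_z)$ and transfer indicators $c_j\sim\mathrm{Bernoulli}(\rho_c)$. For $\alpha\in\Delta_K$, it specifies

$$
y\sim N_n\{X\operatorname{diag}(z)\beta,\sigma^2I\},\qquad
\beta_j\sim N\{c_j(B\alpha)_j,\sigma^2/\tau_j\},\qquad
\sigma^2\sim\text{Inv-Gamma}(A_y,B_y).
$$

Here $\tau_j=\tau_0$ if $c_j=0$, and $\tau_j=T_j:=n_s\|X_j\|^2/(n\log p)$ if $c_j=1$. Put $S=\{j:z_j=1\}$ and $C=\{j\in S:c_j=1\}$. Integration over $\beta$ and $\sigma^2$ gives

$$
p(y\mid z,c,\alpha)\propto\det\Big(I+\sum_{j\in S}X_jX_j^\top/\tau_j\Big)^{-1/2}(2B_y+R)^{-(A_y+n/2)},\tag{1}
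$$

where

$$
R=\min_{b\in\mathbb R^S}\Big[\|y-X_Sb\|^2+\tau_0\|b_{S\setminus C}\|^2+\sum_{j\in C}T_j\{b_j-(B\alpha)_j\}^2\Big].\tag{2}
$$

Let $(q^*,\alpha^*)$ be any global maximizer of the exact collapsed evidence lower bound

$$
\mathcal L(q,\alpha)=\mathbb E_q\log\frac{p(y\mid z,c,\alpha)p(z)p(c)}{q(z,c)}
$$

over Bernoulli product laws $q$ and $\alpha\in\Delta_K$. The reported transfer set is

$$
\hat{\mathcal C}=\{j:q^*(z_j=1)>1/2,\ q^*(c_j=1)>1/2\}.
$$

### 3.2 Source model and agreement sets

Let the true target coefficient vector $\beta_0$ have support $\mathcal S_0=\{1,\ldots,s\}$. On this support, write the population source coefficients as

$$
(B_0)_{jk}=\beta_{0j}-\theta_j+G_{jk}.
$$

The bias $\theta_j$ is shared by all sources, and $G_{jk}$ is specific to source $k$. The discrepancy of a combination is

$$
r(\alpha)=(B_0\alpha-\beta_0)_{\mathcal S_0}=G\alpha-\theta.
$$

Define the exact and approximate agreement sets, and the maximal agreement, by

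$$
\mathcal A(\alpha)=\{j:r_j(\alpha)=0\},\qquad
\mathcal N(\alpha)=\{j:|r_j(\alpha)|\le s^{-1/3}\},\qquad
M=\max_{\alpha\in\Delta_K}|\mathcal A(\alpha)|.
$$

Thus $\mathcal A(\alpha)$ is the transferable set of Chen et al. (2026) at weights $\alpha$.

### 3.3 A matching construction

Fix $w\in(0,1)$ and $t>0$, and let $G_k$ denote column $k$ of $G$.

1. Give weight $w$ to the first source and set $\xi=\theta-wG_1$.
2. Retain the coordinates $C_t=\{j:|\xi_j|\le t\}$.
3. Solve the linear feasibility problem of writing $\xi/(1-w)$, on these coordinates, as a convex combination of $G_2,\ldots,G_K$.

If the last step succeeds, then $M\ge|C_t|$. The first source moves some discrepancies close to zero, and the remaining weight removes them. Theorem 2 and its proof show that this construction is asymptotically optimal in the regime considered there.

## 4 Theoretical Properties

All limits are taken as $s\to\infty$, with $K=K_s\ge2$. An event holds *with high probability* if its probability tends to one. We write $U\asymp_pV$ if both $U/V$ and $V/U$ are $O_p(1)$. The ordered weights are $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$, and $\|\alpha\|_0$ counts the nonzero weights.

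### 4.1 Chance agreement

**Assumption A.**

- **(A1)** The entries of $G\in\mathbb R^{s\times K}$ are independent $N(0,1)$.
- **(A2)** There are a nonrandom, possibly empty set $\mathcal C_0\subseteq\mathcal S_0$ and a nonrandom $\alpha_0\in\Delta_K$ such that $\theta_j=(G\alpha_0)_j$ for $j\in\mathcal C_0$. Moreover, $\|\alpha_0\|_0\le k_0$ for a fixed $k_0$.
- **(A3)** The remaining $\theta_j$ are independent draws from a fixed law $\mu$, independent of $G$. On some open interval containing zero, $\mu$ has a continuous density, which may vanish.

Condition (A2) describes complementary sources whose deviations cancel on the true transferable set $\mathcal C_0$. Condition (A3) excludes built-in agreement elsewhere. It allows Gaussian biases and any bias law supported away from zero.

**Proposition 1.** *Under Assumption A, almost surely $|\mathcal A(\alpha)\setminus\mathcal C_0|\le\|\alpha\|_0-1$ for all $\alpha\in\Delta_K$.*

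This is the usual dimension count. The next theorem shows when it is attained and when it is far too large.

**Theorem 1.** *Under Assumption A with $\mathcal C_0=\varnothing$,*

$$
M\asymp_p\min\big\{K,\ s^{2/3}\log^{1/3}(e+K/s^{2/3}),\ s\big\}.\tag{3}
$$

*If also $K\log s=o(s^{2/3})$, then $M=K-1$ with high probability.*

We next determine the constant in the middle regime,

$$
K/s^{2/3}\to\infty,\qquad\log K=o(s).\tag{4}
$$

For $w\ge0$, let $f(w)$ be the density at zero of $\theta-wZ$, where $\theta\sim\mu$ and $Z\sim N(0,1)$ are independent. Define

$$
\varphi=\max_{0\le w\le1}(1-w)f(w),\qquad L=\log(K/s^{2/3}),\qquad m_*=(24\varphi^2s^2L)^{1/3},
$$

and let $\mathcal W$ be the set of maximizing values of $w$.

**Theorem 2.** *Under Assumption A with $\mathcal C_0=\varnothing$, and under (4),*

$$
M/m_*\overset{P}{\to}1,\qquad\max_{\alpha\in\Delta_K}|\mathcal N(\alpha)|/m_*\overset{P}{\to}1.
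$$

*Any random $\hat\alpha\in\Delta_K$ with $|\mathcal N(\hat\alpha)|/m_*\overset{P}{\to}1$, including any maximizer of $|\mathcal A(\alpha)|$, satisfies*

$$
\operatorname{dist}(\hat\alpha_{(1)},\mathcal W)\overset{P}{\to}0,\qquad\hat\alpha_{(2)}\overset{P}{\to}0.\tag{5}
$$

**Corollary 1.** *Under the conditions of Theorem 2, the following hold.*

*(a) If $\mu=N(0,1)$, then $m_*=(12s^2L/\pi)^{1/3}$ and $\hat\alpha_{(1)}\overset{P}{\to}0$.*

*(b) If $|\theta_j|=b>0$ almost surely, then*

$$
\hat\alpha_{(1)}\overset{P}{\to}\frac{b\sqrt{b^2+4}-b^2}{2}.
$$

*For $b=1$, this limit is $(\sqrt5-1)/2$.*

Part (a) describes a target drawn from the same Gaussian population as the sources. In part (b), the limiting weight increases to one with $b$. Thus the more biased the sources are, the more strongly the best-matching combination favors one of them. These results are proved in Section B of the Supplementary Material.

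### 4.2 A sharp threshold for TRACE

Now let $y\sim N_n(X\beta_0,\sigma_0^2I)$, where $\sigma_0>0$ is fixed and $X$ is nonrandom with no zero columns. Let $P_u$ be the orthogonal projector onto the span of $X_u$.

**Assumption B.**

- **(B1)** $n_s\asymp n$ and $s^2\log p=o(n)$.
- **(B2)** $\|\beta_0\|_\infty=O(1)$ and $\min_{j\in\mathcal S_0}\beta_{0j}^2\ge C_\beta\log(p\vee\sqrt n)/n$.
- **(B3)** For constants $C_1,C_2>0$, we have $\max_j\|X_j\|^2\le C_1n$ and $\lambda_{\min}\{X_{\mathcal S_0}^\top(I-P_u)X_{\mathcal S_0}\}\ge C_2n$ whenever $u\cap\mathcal S_0=\varnothing$ and $|u|\le K_0s$.
- **(B4)** $\max_{j\in\mathcal S_0,\,k\le K}|B_{jk}-(B_0)_{jk}|=O_p(\sqrt{\log p/n_s})$.
- **(B5)** $\rho_z=\{p(p^{3/2}\vee\sqrt n)\}^{-1}$, the probability $\rho_c$ is bounded away from zero and one, and $A_y,B_y,\tau_0$ are positive constants.

The constants $C_\beta$ and $K_0$ are sufficiently large in terms of the other constants. Conditions (B1)–(B3) and (B5) follow Chen et al. (2026), without their requirement that $K$ be fixed. Condition (B4) is the usual entrywise accuracy when $\log K=O(\log p)$. No identification or separation condition is added to Assumption A, and the inactive rows of $B$ are arbitrary.

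**Theorem 3.** *Suppose that Assumptions A and B and condition (4) hold. Put $m_0=|\mathcal C_0|$. At any global variational optimum,*

$$
|\hat{\mathcal C}|/(m_0\vee m_*)\overset{P}{\to}1.
$$

*(a) If $\liminf m_0/m_*>1$, then*

$$
\|\alpha^*-\alpha_0\|_1\overset{P}{\to}0,\qquad|\hat{\mathcal C}\triangle\mathcal C_0|/m_0\overset{P}{\to}0.
$$

*(b) If $\limsup m_0/m_*<1$, then $|\hat{\mathcal C}\cap\mathcal C_0|/|\hat{\mathcal C}|\overset{P}{\to}0$, and $\alpha^*$ satisfies (5).*

The fraction of reported transfers lying outside $\mathcal C_0$ therefore jumps from one to zero at $m_*$. For polynomially many sources satisfying (4), a transferable fraction of order $(\log s/s)^{1/3}$ suffices for part (a). The proof is given in Section C of the Supplementary Material.

## 5 Conclusion

We determined how much exact agreement convex weighting can produce among Gaussian sources. In regime (4), and under Assumptions A and B, this amount is also the recovery threshold for the global TRACE optimum. In this setting, neither a growing transfer set nor a dominant weight is by itself evidence of shared structure. Proposition 1 suggests comparing the number of transfers with the number of positive weights. Below the threshold, the reported coordinates do nearly agree with the fitted combination. The failure we establish concerns the interpretation of the weights and transfer set, not coefficient estimation.

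Several limitations remain. The sharp constant uses Gaussian deviations, and Theorem 3 assumes a bounded number of true sources. For $K\asymp s^{2/3}$ and $\log K\asymp s$, we obtain only the order of $M$. The error terms in our proofs decay slowly, and we have not assessed their size numerically. Finally, Theorem 3 concerns the exact global optimum. The implemented coordinate algorithm may stop elsewhere.

## Supplementary Material

Throughout, $\kappa$ denotes a positive constant that may change between lines and may depend on quantities held fixed.

### A Auxiliary results

We use two published theorems in addition to standard concentration inequalities.

**The epsilon-net theorem** (Haussler and Welzl 1987; Blumer et al. 1989). There is an absolute constant $C_0$ with the following property. Consider a suitably measurable class of sets with VC dimension at most $d\ge1$. If $0<\epsilon\le1/2$ and $N\ge C_0(d/\epsilon)\log(2/\epsilon)$, then, with probability at least $1-\epsilon^d$, an i.i.d. sample of size $N$ meets every member of probability at least $\epsilon$.

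**Gordon's inequality** (Gordon 1985). Let $U_{iu}$ and $V_{iu}$ be finite centered Gaussian arrays. Suppose that $\mathbb EU_{iu}U_{i'u'}\ge\mathbb EV_{iu}V_{i'u'}$ for all indices, with equality whenever $i=i'$. Then, for all constants $a_{iu}$ and $x$,

$$
\mathbb P\{\min_i\max_u(U_{iu}+a_{iu})<x\}\le\mathbb P\{\min_i\max_u(V_{iu}+a_{iu})<x\}.
$$

**Lemma 1.** *For some $t_0>0$, the density of $\theta-wZ$ at $x$ is jointly continuous in $(w,x)\in[0,2]\times[-t_0,t_0]$. In particular, $f$ is continuous on $[0,2]$. It is positive on $(0,2]$.*

*Proof.* Use a continuous cutoff to write $\mu=\mu_1+\mu_2$. Here $\mu_1$ has a continuous compactly supported density $h$, and $\mu_2$ gives no mass to $(-2t_0,2t_0)$. With $\phi$ the standard normal density, the density in question is

$$
\mathbb Eh(x+wZ)+\int w^{-1}\phi\{(x-v)/w\}\,\mu_2(dv).
$$

The second term tends to zero uniformly in $|x|\le t_0$ as $w\to0$. Both terms are therefore jointly continuous. Positivity holds for every Gaussian convolution. ∎

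The next lemma is known. We include the epsilon-net proof, following the approach of Naszódi (2019).

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is $N_\epsilon$ such that the following holds when $N/m\ge N_\epsilon$. With probability at least $1-2^{-m}$, the convex hull of $N$ independent standard Gaussian vectors in $\mathbb R^m$ contains the centered ball of radius $\{2(1-\epsilon)\log(N/m)\}^{1/2}$.*

*Proof.* Call the radius $t$. If the inclusion fails, the sample misses a halfspace $\{x:u^\top x\ge t\}$ with $\|u\|=1$. These halfspaces have VC dimension at most $m+1$. Each has probability $(N/m)^{-1+\epsilon+o(1)}$ as $N/m\to\infty$, so the epsilon-net theorem applies. ∎

For $v\in\mathbb R^s$, define $F_m(v)=\min_{|C|=m}\|v_C\|$. This function is 1-Lipschitz.

**Lemma 3.** *Let $g\in\mathbb R^s$ and $h\in\mathbb R^K$ be independent standard Gaussian vectors. For fixed $\xi\in\mathbb R^s$, compact $\mathcal B\subset\mathbb R^K$, continuous $\psi$, and real $x$,*

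$$
\mathbb P\Big[\min_{b\in\mathcal B}\{F_m(\xi+Gb)+\psi(b)\}<x\Big]
\le2\,\mathbb P\Big[\min_{b\in\mathcal B}\{F_m(\xi+\|b\|g)+h^\top b+\psi(b)\}\le x\Big].
$$

*Proof.* Take $i=(b,C)$ with $|C|=m$, and let $u$ range over unit vectors supported on $C$. For an independent $Z\sim N(0,1)$, put

$$
U_{iu}=u^\top Gb+Z\|b\|,\qquad V_{iu}=\|b\|g^\top u+h^\top b,\qquad a_{iu}=u^\top\xi+\psi(b).
$$

The difference of covariances is $(1-u^\top u')(\|b\|\|b'\|-b^\top b')$. It is nonnegative and vanishes when $b=b'$. Apply Gordon's inequality on increasingly fine finite subsets and pass to the limit. Restricting to the independent event $\{Z\le0\}$ gives the factor two. ∎

### B Proofs for Section 4.1

#### B.1 Proof of Proposition 1

Suppose that $\alpha$ has support $I$ and matches a set $C$ disjoint from $\mathcal C_0$, with $|C|=|I|$. Then $(G_{C,I}-\theta_C\mathbf 1^\top)\alpha_I=0$. This square matrix has a density given $\theta_C$, so it is almost surely nonsingular. There are finitely many pairs $(C,I)$. ∎

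#### B.2 A uniform bound on agreement

Put $\nu=(s^2L)^{1/3}$ and $H_k(\alpha)=\sum_{i\le k}\alpha_{(i)}$.

**Proposition 2.** *Under the conditions of Theorem 2, fix $k\ge1$ and $\epsilon>0$. With high probability, every $\alpha\in\Delta_K$ satisfies*

$$
|\mathcal N(\alpha)|/\nu\le\big[24f(\|\alpha\|)^2\{1-H_k(\alpha)\}^2\big]^{1/3}+\epsilon.
$$

*Proof.* Fix $x>0$ and $\eta\in(0,1)$. Set $m=\lceil x\nu\rceil$, $F=F_m$, and

$$
\Psi(w)=\frac{(1-\eta)x^{3/2}}{\sqrt{12}\{f(w)+\eta\}}.
$$

By (4), we have $m=o(s)$, $m=o(K)$, and $\log K=o(m)$.

*Step 1: a fixed combination.* Let $\xi\in\mathbb R^s$ have independent entries distributed as $wZ-\theta$. We claim that, for large $s$ and uniformly in $w\in[0,2]$,

$$
\mathbb P\{F(\xi)<\Psi(w)\sqrt L\}\le e^{-\kappa m}.\tag{6}
$$

For $\eta m\le i\le m$, put $t_i=i/[2s\{f(w)+\eta\}]=o(1)$. By Lemma 1, the number of entries with $|\xi_j|\le t_i$ is binomial with mean at most

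$$
i\,\frac{f(w)+\eta/2}{f(w)+\eta}\le(1-\kappa)i.
$$

By the Chernoff and union bounds, the $i$th smallest $|\xi_j|$ exceeds $t_i$ for all these $i$, except with probability $e^{-\kappa m}$. On that event,

$$
F(\xi)^2\ge\sum_{\eta m\le i\le m}t_i^2\ge\frac{(1-\eta^3)m^3}{12s^2\{f(w)+\eta\}^2}\ge\Psi(w)^2L.
$$

*Step 2: splitting the weights.* Let $D=\min\{L,(m/L)^{1/3}\}\to\infty$ and $\delta=2/\log D\to0$. Let $\mathcal J$ be the set of integers in $[m/(LD^2),m/(LD)]$. Uniformly in $\ell\in\mathcal J$,

$$
\ell\ge D,\qquad\ell L=o(m),\qquad\log(m/\ell)=O(\log L),\qquad\log(K/\ell)=L+O(\log L).\tag{7}
$$

For large $s$, we have $\sum_{\ell\in\mathcal J}\delta/\ell\ge1$. Hence each $\alpha\in\Delta_K$ has an index $\ell\in\mathcal J$ with $\alpha_{(\ell)}\le\delta/\ell$. Let $I$ index its $\ell$ largest weights, and write $\alpha=a+b$ with $a$ supported on $I$ and $b$ on $I^c$. Then $\|b\|_1\le1-H_k(\alpha)$, and $b$ belongs to

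$$
\mathcal B_I=\{b\ge0:b_I=0,\ \|b\|_1\le1,\ \|b\|_\infty\le\delta/\ell\}.
$$

Every $b\in\mathcal B_I$ has $\|b\|^2\le\delta/\ell$.

*Step 3: rounding the large weights.* With high probability, $\|G_{C,I}\|_{\mathrm F}\le m$ whenever $|C|=m$ and $|I|\in\mathcal J$. Indeed, there are $e^{o(m^2)}$ such pairs, and each violates the bound with probability at most $2^{m|I|/2}e^{-m^2/4}$.

We now use random rounding, as in Maurey's empirical method. Let $C$ attain $F(r(\alpha))$. Round the entries of $a$ independently and without bias to neighboring multiples of $1/m$. The rounded vector $a'$ satisfies

$$
\mathbb E\|\{G(a'-a)\}_C\|^2\le\|G_{C,I}\|_{\mathrm F}^2/m^2\le1.
$$

Some rounding therefore has

$$
F(Ga'+Gb-\theta)\le F(r(\alpha))+1,\qquad\|a'-a\|_1\le\ell/m.\tag{8}
$$

In particular, $\|a'\|=\|\alpha\|+o(1)$ uniformly. By (7), the number of possible pairs $(I,a')$ with $|I|=\ell$ is at most

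$$
\binom K\ell\binom{m+2\ell}{\ell}\le e^{2\ell L}.\tag{9}
$$

*Step 4: the small weights.* Fix such a pair. Put $\xi=Ga'-\theta$ and $t=\{2\log(K/\ell)\}^{1/2}$. The vector $\xi$ is independent of the columns outside $I$. We apply Lemma 3 to those columns, conditionally on $\xi$, with $\mathcal B=\mathcal B_I$ and $\psi(b)=t\|b\|_1$. The right side of the lemma has two parts to bound.

First, $\xi+\varrho g$ has the law in Step 1 with $w=(\|a'\|^2+\varrho^2)^{1/2}$. Apply (6) on a grid of spacing $1/s$ in $0\le\varrho\le\sqrt{\delta/\ell}$. Use the Lipschitz property of $F$, the bound $\mathbb P(\|g\|>s)\le e^{-s}$, and the uniform continuity of $\Psi$. Except with probability $e^{-\kappa m}$, this gives

$$
\min_{b\in\mathcal B_I}F(\xi+\|b\|g)\ge\{\Psi(\|a'\|)-\eta\}\sqrt L.
$$

Second, let $Y=\max_{b\in\mathcal B_I}(-h^\top b-t\|b\|_1)$. Then

$$
\mathbb EY\le\frac\delta\ell\sum_{i=1}^K\mathbb E(-h_i-t)_+\le\frac{\delta K}{\ell}e^{-t^2/2}=\delta.
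$$

As a function of $h$, $Y$ is $\sqrt{\delta/\ell}$-Lipschitz. Gaussian concentration gives $Y\le\delta+\sqrt{6\delta L}=o(\sqrt L)$, except with probability $e^{-3\ell L}$. Lemma 3 now yields

$$
\mathbb P\Big[\min_{b\in\mathcal B_I}\{F(\xi+Gb)+t\|b\|_1\}<\{\Psi(\|a'\|)-2\eta\}\sqrt L\Big]\le2e^{-\kappa m}+2e^{-3\ell L}.
$$

*Step 5: conclusion.* By (7) and (9), these probabilities sum to $o(1)$ over all $\ell$, $I$, and $a'$. Also $t=\{1+o(1)\}\sqrt{2L}$. Thus (8) shows that, with high probability, every $\alpha$ satisfies

$$
F(r(\alpha))\ge\big[\Psi(\|\alpha\|)-\sqrt2\{1-H_k(\alpha)\}-3\eta\big]\sqrt L.
$$

If $|\mathcal N(\alpha)|\ge x\nu$, then $F(r(\alpha))\le\sqrt m\,s^{-1/3}=O(L^{1/6})=o(\sqrt L)$. Consequently,

$$
(1-\eta)x^{3/2}\le\sqrt{12}\{f(\|\alpha\|)+\eta\}\big[\sqrt2\{1-H_k(\alpha)\}+4\eta\big].
$$

Since $f$ is bounded, the proposition follows by taking $\eta$ small and using finitely many values of $x$ with spacing $\epsilon/2$. ∎

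#### B.3 Proofs of Theorem 2 and Corollary 1

*Lower bound.* Fix $x>0$ with $x^3<24\varphi^2$. By continuity, there are $w,\epsilon\in(0,1)$ such that $x^3<24(1-\epsilon)(1-w)^2f(w)^2$. Use the construction of Section 3.3 with $t=x\nu/\{2sf(w)\}\to0$. Lemma 1 and Chebyshev's inequality give

$$
|C_t|=\{1+o_p(1)\}x\nu,\qquad
\|\xi_{C_t}\|^2=\{1+o_p(1)\}\frac{x\nu t^2}{3}=\{1+o_p(1)\}\frac{x^3L}{12f(w)^2}.
$$

The columns $G_2,\ldots,G_K$ are independent of $\xi$, and $\log\{(K-1)/|C_t|\}=\{1+o_p(1)\}L$. With high probability, $\xi_{C_t}/(1-w)$ therefore lies in the ball supplied by Lemma 2. The construction succeeds, and $M\ge\{1+o_p(1)\}x\nu$.

*Upper bound.* By a diagonal argument, Proposition 2 holds with $k\to\infty$ and $\epsilon\to0$ sufficiently slowly. Every $\alpha\in\Delta_K$ satisfies

$$
\|\alpha\|^2\le\alpha_{(1)}H_k(\alpha)+1/k.\tag{10}
$$

Hence $\|\alpha\|\le H_k(\alpha)+k^{-1/2}$, and uniformly in $\alpha$,

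$$
f(\|\alpha\|)\{1-H_k(\alpha)\}\le f(\|\alpha\|)(1-\|\alpha\|)+o(1)\le\varphi+o(1).\tag{11}
$$

Thus $M\le\max_\alpha|\mathcal N(\alpha)|\le\{1+o_p(1)\}m_*$.

*Shape of the weights.* At $\hat\alpha$, Proposition 2 forces both inequalities in (11) to be asymptotic equalities. It follows that $\operatorname{dist}(\|\hat\alpha\|,\mathcal W)=o_p(1)$ and $f(\|\hat\alpha\|)\ge\varphi-o_p(1)$. It then follows that $H_k(\hat\alpha)-\|\hat\alpha\|=o_p(1)$. By (10),

$$
\{H_k(\hat\alpha)-\hat\alpha_{(1)}\}^2\le H_k(\hat\alpha)^2-\|\hat\alpha\|^2+1/k=o_p(1).
$$

Since $\hat\alpha_{(2)}\le H_k(\hat\alpha)-\hat\alpha_{(1)}$, this proves (5).

For Corollary 1(a), $f(w)=\{2\pi(1+w^2)\}^{-1/2}$, so $\mathcal W=\{0\}$ and $\varphi^2=1/(2\pi)$. For part (b), $f(w)=w^{-1}\phi(b/w)$. The derivative of $\log\{(1-w)f(w)\}$ has the sign of $b^2(1-w)-w^2$, whose positive root is the stated limit. ∎

#### B.4 Proof of Theorem 1

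*Exactly $K-1$ matches.* Suppose that $K\log s=o(s^{2/3})$. Put $\alpha^\circ=e_1/2+\mathbf 1/(2K)$, so that $1/2\le\|\alpha^\circ\|\le1$. We first show that, whenever $\|v\|=\varrho\le1$,

$$
\mathbb P\{r_j(\alpha^\circ)r_j(\alpha^\circ+v)<0\}\ge\kappa\varrho.\tag{12}
$$

Write $U=(G\alpha^\circ)_j$ and $(Gv)_j=aU+bZ$, where $Z$ is an independent standard normal variable, $b\ge0$, and $|a|+b\ge\varrho$. Choose $0<t_1<1<t_2$ such that $t_1\le|\theta_j|\le t_2$ has positive probability. Given such a $\theta_j$, let $\varsigma\in\{-1,1\}$ satisfy $\varsigma a\theta_j\ge0$. The event

$$
0<\varsigma(\theta_j-U)<t_1\varrho/2,\qquad\varsigma Z\ge1
$$

has probability at least $\kappa\varrho$. On it, $\varsigma(Gv)_j\ge|a|t_1/2+b\ge t_1\varrho/2$, so the residual changes sign. This proves (12).

The events in (12) are negativity sets of functions of $(G_{j\cdot},\theta_j)$ from a linear space of dimension at most $K+1$. Their VC dimension is therefore at most $K+1$. Let $\varrho$ be a sufficiently large multiple of $K\log s/s$. By the epsilon-net theorem, with high probability the polyhedron

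$$
\mathcal P=\{v\perp\mathbf 1:r_j(\alpha^\circ)r_j(\alpha^\circ+v)\ge0\text{ for all }j\}
$$

contains no point of norm $\varrho$. Almost surely no $r_j(\alpha^\circ)$ vanishes, so zero is interior to $\mathcal P$ in $\mathbf 1^\perp$. Thus $\mathcal P$ is a $(K-1)$-dimensional polytope inside the ball of radius $\varrho$. Each vertex $v$ satisfies at least $K-1$ of the equations $r_j(\alpha^\circ+v)=0$.

Choose a vertex uniformly at random, and set $v=0$ if $\mathcal P$ is not inside the ball. The law of $v$ is invariant under orthogonal maps fixing $e_1$ and $\mathbf 1$. Write

$$
v=v_1\Big(1,-\frac1{K-1},\ldots,-\frac1{K-1}\Big)^\top+v'.
$$

Here $|v_1|\le\varrho=o(1)$, and $v'$ is spherically symmetric in $\{e_1,\mathbf 1\}^\perp$ with norm at most $\varrho$. Hence

$$
\|v'\|_\infty=O_p\big(\varrho\sqrt{\log K/K}\big)=o_p(1/K).
$$

Thus $\alpha^\circ+v\in\Delta_K$ with high probability. Together with Proposition 1, this gives $M=K-1$.

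*The order of $M$.* Denote the right side of (3) by $\bar m$. It suffices to argue along subsequences. For the upper bound, we may assume that $K=O(s^{2/3})$, that (4) holds, or that $\log K\ge\kappa s$. These cases follow from Proposition 1, Theorem 2, and $M\le s$, respectively.

For the lower bound, bounded $K$ was treated above, so assume $\bar m\to\infty$. Put $\Upsilon=e+K/s^{2/3}$. Use Section 3.3 with $w=1/2$ and $t=\epsilon\bar m/s$, for a small fixed $\epsilon$. With high probability,

$$
\epsilon f(1/2)\bar m\le|C_t|\le3\epsilon f(1/2)\bar m,\qquad\|\xi_{C_t}\|^2\le3f(1/2)\epsilon^3\log\Upsilon.
$$

The definition of $\bar m$ gives $K/\bar m\ge\kappa\sqrt\Upsilon$. For small $\epsilon$, it follows that $(K-1)/|C_t|\ge N_{1/2}\vee\sqrt\Upsilon$. Lemma 2 supplies a ball of squared radius at least $\frac12\log\Upsilon$, which contains $2\xi_{C_t}$. Therefore $M\ge\epsilon f(1/2)\bar m$ with high probability. ∎

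### C Proof of Theorem 3

#### C.1 Agreement in the presence of a transferable set

**Proposition 3.** *Under Assumption A and (4), both $M$ and $\max_\alpha|\mathcal N(\alpha)|$ equal $\{1+o_p(1)\}(m_0\vee m_*)$. If $|\mathcal N(\hat\alpha)|/M\overset{P}{\to}1$, then parts (a) and (b) of Theorem 3 hold with $(\hat\alpha,\mathcal N(\hat\alpha))$ in place of $(\alpha^*,\hat{\mathcal C})$.*

*Proof.* Put $m_1=m_0\vee m_*$ and fix $\epsilon\in(0,1)$. Redraw $\theta_j$ independently from $\mu$ for $j\in\mathcal C_0$, and let $\mathcal N'(\alpha)$ be the resulting approximate agreement set. It coincides with $\mathcal N(\alpha)$ outside $\mathcal C_0$, and Proposition 2 and Theorem 2 apply to it.

We claim that, with high probability and uniformly in $\alpha$,

$$
|\mathcal N(\alpha)\cap\mathcal C_0|\ge\epsilon m_1\quad\Longrightarrow\quad\|\alpha-\alpha_0\|_1=O(s^{-1/3}).\tag{13}
$$

We may assume that $m_0\ge\epsilon m_1$, so $\log K=o(m_0)$. The vector $v=\alpha-\alpha_0$ sums to zero and has at most $k_0$ negative entries. Hence $\|v\|_1\le2\sqrt{k_0}\|v\|$. Apply Lemma 3 to the rows in $\mathcal C_0$, with $m=\lceil\epsilon m_0\rceil$, $\xi=0$, $\psi=0$, and

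$$
\mathcal B=\{b:\|b\|=1,\ \|b\|_1\le2\sqrt{k_0}\}.
$$

The law of large numbers gives $F_m(g)\ge\kappa\sqrt{m_0}$ with high probability, whereas $\max_{\mathcal B}|h^\top b|=O_p(\sqrt{\log K})$. Thus $F_m\{(Gv)_{\mathcal C_0}\}\ge\kappa\sqrt{m_0}\|v\|$ for all such $v$, with high probability. Under the premise of (13), the left side is at most $\sqrt{m_0}\,s^{-1/3}$. This proves the claim.

The conclusion of (13) implies $H_{k_0}(\alpha)=1-o(1)$. By Proposition 2 and Theorem 2, with high probability every $\alpha$ is of at least one of two types:

- **Type I:** $|\mathcal N(\alpha)\cap\mathcal C_0|<\epsilon m_1$ and $|\mathcal N(\alpha)\setminus\mathcal C_0|\le(1+\epsilon)m_*$.
- **Type II:** $\|\alpha-\alpha_0\|_1\le\epsilon$ and $|\mathcal N(\alpha)\setminus\mathcal C_0|\le\epsilon m_1$.

Therefore $\max_\alpha|\mathcal N(\alpha)|\le(1+2\epsilon)m_1$. Conversely, $M\ge m_0$. When $m_0\le m_*=o(s)$, Theorem 2 applied to the other $s-m_0$ rows gives $M\ge\{1-o_p(1)\}m_*$. This proves the first assertion.

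In case (a), $\hat\alpha$ cannot be of Type I for small $\epsilon$, and Type II gives both conclusions. In case (b), it cannot be of Type II. Then $|\mathcal N(\hat\alpha)\cap\mathcal C_0|=o_p(m_*)$ and $|\mathcal N'(\hat\alpha)|/m_*\overset{P}{\to}1$, so Theorem 2 gives (5). ∎

#### C.2 A uniform bound on the collapsed likelihood

Put

$$
\lambda=n/\log p,\qquad\Lambda=\tfrac12\log\lambda,\qquad\zeta=\log(p^{3/2}\vee\sqrt n).
$$

Then $s^2=o(\lambda)$, $s\zeta=o(n)$, $\Lambda\le\zeta$, and $\log p\le2\zeta/3$. Also $T_j\asymp\lambda$ on $\mathcal S_0$.

Let $\hat\beta\in\mathbb R^s$ be the least squares estimate on $\mathcal S_0$. For $u$ disjoint from $\mathcal S_0$, put $E_u=\|(I-P_{\mathcal S_0\cup u})y\|^2$. Gaussian tail bounds show that, with high probability,

$$
E_\varnothing=\{1+o(1)\}n\sigma_0^2,\qquad\max_{j\in\mathcal S_0}(\hat\beta_j-\beta_{0j})^2\le\frac{4\sigma_0^2}{C_2\lambda}.\tag{14}
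$$

With high probability we also have

$$
(n-s-|u|)\log(E_\varnothing/E_u)\le2.1|u|\log p\qquad\text{for all }|u|\le n/4.\tag{15}
$$

To see this, write $E_\varnothing/E_u=1+U/V$, with independent $U\sim\chi_k^2$ and $V\sim\chi^2_{n-s-k}$ for some $k\le|u|$. For $a=0.49$ and $t>0$,

$$
\mathbb P(U/V\ge t)\le\mathbb Ee^{a(U-tV)}\le50^{k/2}(1+t)^{-a(n-s-k)}.
$$

Thus (15) fails with probability at most $\sum_{i\ge1}(\sqrt{50}\,p^{-0.029})^i\to0$.

We work on these events and on the event that the error in (B4) is at most $s^{-1/3}/4$. For a configuration $(S,C)$, put

$$
u=S\setminus\mathcal S_0,\qquad v=\mathcal S_0\setminus S,\qquad C'=C\cap\mathcal S_0.
$$

Let $W(S,C,\alpha)$ be the likelihood (1) multiplied by the prior probability of $(S,C)$. Let $W_0$ be this expression at $(\mathcal S_0,\varnothing)$, with $R$ replaced by $\bar R=E_\varnothing+\tau_0\|\hat\beta\|^2$. It does not depend on $\alpha$. Write $J=\log(W/W_0)$ and $\mathcal N=\mathcal N(\alpha)$.

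**Lemma 4.** *On the preceding events, there is a constant $C_3$ such that, for large $s$ and all $(S,C,\alpha)$,*

$$
J\le(\Lambda+C_3)|C\cap\mathcal N|-3\Lambda|C'\setminus\mathcal N|-3\zeta|v|-|u|\{\log(p/|u|)+\zeta/20\}+C_3.\tag{16}
$$

*The term involving $u$ is zero when $u$ is empty.*

*Proof.* Write $J=J_1+J_2$, where $J_1$ collects the prior and determinant terms and

$$
J_2=-(A_y+n/2)\log\frac{2B_y+R}{2B_y+\bar R}.
$$

Start from $(\mathcal S_0,\varnothing)$ and alter one active coordinate at a time. Changing its precision from $\tau_0$ to $T_j$ multiplies the determinant by $(1+a_j/T_j)/(1+a_j/\tau_0)$, where

$$
a_j=X_j^\top\Big(I+\sum_{i\ne j}X_iX_i^\top/\tau_i\Big)^{-1}X_j.
$$

The sum is over the active coordinates currently included. By (B3), $C_2n\le a_j\le C_1n$, so this factor is of order $1/\lambda$. Deleting the coordinate gives a factor of order $1/n$. Adding the columns in $u$ afterward can only increase the determinant. Hence

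$$
J_1\le\{\Lambda+O(1)\}|C'|+O(\zeta)|v|-\{\log p+\zeta-O(1)\}|u|.\tag{17}
$$

For $S=\mathcal S_0$, the same calculation gives the two-sided estimate

$$
J_1=\{\Lambda+O(1)\}|C|.\tag{18}
$$

The implied constants do not depend on $C_\beta$ or $K_0$.

*Case 1: $|u|\le K_0s$.* Let $b$ minimize (2), extended by zeros. Put $d=b_{\mathcal S_0}-\hat\beta$, $x=X_{\mathcal S_0}d+X_ub_u$, and $e_u=E_\varnothing-E_u$. Then

$$
\|y-Xb\|^2\ge E_\varnothing-2\sqrt{e_u}\|x\|+\|x\|^2\ge E_\varnothing-1.1e_u+C_2n\|d\|^2/11.
$$

Also, since $\|\hat\beta\|_\infty=O(1)$,

$$
\|b_{S\setminus C}\|^2\ge\|\hat\beta\|^2-O(|C'|)-O(\sqrt s)\|d\|.
$$

Absorbing the last term into $n\|d\|^2$ yields

$$
R-\bar R\ge-1.1e_u-O(|C'|+1)+\kappa n\|d\|^2+\sum_{j\in C'}T_j\{b_j-(B\alpha)_j\}^2.
$$

For $j\in v$, (B2) and (14) give $nd_j^2=n\hat\beta_j^2\ge C_\beta\zeta/6$. For $j\in C'\setminus\mathcal N$, we have $|\hat\beta_j-(B\alpha)_j|\ge s^{-1/3}/2$. Such a coordinate contributes at least $\kappa\lambda s^{-2/3}\ge\kappa\lambda^{2/3}$ to the last two terms, and $\lambda^{2/3}/\Lambda\to\infty$. For any fixed $\Gamma$, a sufficiently large $C_\beta$ therefore gives

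$$
R-\bar R\ge\Xi:=-1.1e_u-O(|C'|+1)+\Gamma(\Lambda|C'\setminus\mathcal N|+\zeta|v|).
$$

By (15), $e_u\le\{2.1+o(1)\}\sigma_0^2|u|\log p$. Thus $|\Xi|=O(s\zeta)=o(n)$, and

$$
J_2\le-\frac{\{1+o(1)\}\Xi}{2\sigma_0^2}\le0.8\zeta|u|+O(|C'|+1)-\frac{\Gamma}{3\sigma_0^2}(\Lambda|C'\setminus\mathcal N|+\zeta|v|).
$$

Adding (17) and taking $\Gamma$ large proves (16).

*Case 2: $K_0s<|u|\le n/4$.* Since $R\ge E_u$, (15) gives

$$
J_2\le\{1.4+o(1)\}|u|\log p+O(s)\le0.94\zeta|u|+O(s).
$$

For large $K_0$, (17) then gives $J\le-|u|(\log p+\zeta/20)-3s\zeta$. This implies (16).

*Case 3: $|u|>n/4$.* Since $R\ge0$, we have $J_2\le\{2+o(1)\}|u|\log n$. Moreover, $p>n/4$ gives $\log n\le\{2/3+o(1)\}\zeta$, and $\log p\ge\log(p/|u|)+\log(n/4)$. As $s=o(|u|)$, (17) yields

$$
J\le-|u|\big[\log(p/|u|)+\{1/3-o(1)\}\zeta\big],
$$

which again implies (16). ∎

#### C.3 The global variational optimum

For fixed $\alpha$, define

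$$
\chi(C)=(\Lambda+C_3)|C\cap\mathcal N|-\frac\Lambda{40}|C\setminus\mathcal N|.
$$

We have $|C\setminus\mathcal N|\le|C'\setminus\mathcal N|+|u|$. Sum separately over $C\cap\mathcal N$, $C'\setminus\mathcal N$, $v$, and $(u,C\cap u)$. Lemma 4 and $\binom pi\le(ep/i)^i$ give

$$
\sum_{S,C}e^{J-\chi}\le e^{C_3}2^{|\mathcal N|}(1+e^{-2\Lambda})^s(1+e^{-3\zeta})^s\sum_{i\ge0}(2e^{1-\zeta/40})^i=O(2^{|\mathcal N|}).
$$

By Jensen's inequality, uniformly in $q$ and $\alpha$,

$$
\mathcal L(q,\alpha)-\log W_0\le\mathbb E_q\chi(C)+O(|\mathcal N|+1).\tag{19}
$$

For a lower bound, let $\bar\alpha$ attain $M$. Take $\bar q$ to fix $S=\mathcal S_0$ and $C=\mathcal A(\bar\alpha)$, and to give the inactive transfer indicators their prior law. This is a product law, and $\mathcal L(\bar q,\bar\alpha)=\log W(\mathcal S_0,\mathcal A(\bar\alpha),\bar\alpha)$. Substituting $b=\hat\beta$ in (2), and using (B4) and (14), gives $R\le\bar R+O_p(M)$. Together with (18), this shows that

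$$
\mathcal L(q^*,\alpha^*)-\log W_0\ge\{\Lambda-O_p(1)\}M.\tag{20}
$$

Put $\mathcal N^*=\mathcal N(\alpha^*)$. Proposition 3 gives $|\mathcal N^*|\le\{1+o_p(1)\}M$. Combining (19) and (20) and dividing by $\Lambda\to\infty$, we obtain

$$
\mathbb E_{q^*}|C\cap\mathcal N^*|-\tfrac1{40}\mathbb E_{q^*}|C\setminus\mathcal N^*|\ge\{1-o_p(1)\}M.
$$

Hence $|\mathcal N^*|/M\overset{P}{\to}1$ and $\mathbb E_{q^*}|C\triangle\mathcal N^*|=o_p(M)$.

Finally, $q^*(j\in C)=q^*(z_j=1)q^*(c_j=1)$. This exceeds $1/4$ for $j\in\hat{\mathcal C}$ and is at most $1/2$ otherwise. Therefore

$$
|\hat{\mathcal C}\triangle\mathcal N^*|\le4\,\mathbb E_{q^*}|C\triangle\mathcal N^*|=o_p(M).
$$

Applying Proposition 3 with $\hat\alpha=\alpha^*$ completes the proof. ∎
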